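# A short proof of the efficiency of importance sampling for the ratio of the largest eigenvalue to the trace of a Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Xu introduced an importance sampling estimator of the probability that the largest eigenvalue of a real or complex white Wishart matrix, divided by the normalized trace, exceeds $x$. Their main theorem states that it is asymptotically efficient when $n,p\to\infty$, $p/n\to\gamma<\infty$ and $x>(1+\sqrt\gamma)^2$ is fixed. We give a short proof that uses no large deviation principle and evaluates no normalizing constant. The inequality $\ln(1+h)\le h$ reduces the second moment to moment generating functions of independent scalar variables. Under the same assumptions, we also show that the relative error is bounded if and only if $\gamma>0$.

## 1. Introduction

Let $X$ be an $n\times p$ data matrix whose entries are independent centered Gaussian variables with a common variance, either real ($\beta=1$) or circularly symmetric complex ($\beta=2$). Write $\lambda_1\ge\cdots\ge\lambda_p$ for the eigenvalues of $X^*X/n$, and put

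$$
U_{n,p}=\frac{\min(n,p)\,\lambda_1}{\lambda_1+\cdots+\lambda_p},\qquad \alpha_{n,p}(x)=\Pr(U_{n,p}>x).
$$

The statistic $U_{n,p}$ is used to test sphericity against a rank-one alternative, and $\alpha_{n,p}(x)$ gives the $p$-value of that test [3].

Exact expressions for this probability go back to Davis [6], and Nadler [14] studied its Tracy–Widom approximation. For very small probabilities, He and Xu [10] adapted an importance sampler that Jiang, Leder and Xu [11] had designed for $\lambda_1$, and proved it asymptotically efficient. Ma and Wang [13] carried the method of [11] over to Jacobi ensembles. Häggblom [9] obtained bounded relative error for a different problem, the lower tail of the smallest eigenvalue of a square or nearly square real Wishart matrix.

The proof in [10], the only earlier one known to us, computes the exponential rates of the probability and of the second moment separately, and then checks that they match. It relies on large deviation principles for $\lambda_1$ [1, Theorem 2.6.6], for $U_{n,p}$ [3], and for the empirical spectral measure [1, Theorem 2.6.1].

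This paper computes neither rate. The estimator is an explicit function of a random bidiagonal matrix and of $\lambda_1$. We compare it with its value at one deterministic point, where the matrix equals its mean and $\lambda_1=x$. Continuity at that point bounds the mean from below. The tangent inequality at the same point, which holds for every sample, bounds the second moment from above.

Several ingredients have precedents. Silverstein [15] located the extreme eigenvalues from the entries of the bidiagonal model. Dumitriu and Edelman [8] expanded that model around a deterministic matrix, and Collins-Woodfin and Le [5] used its independent entries to study the log-determinant. He and Xu use a tangent bound in the single variable $\lambda_1$, on an event where the empirical measure is close to its limit. Taking the tangent in the matrix as well is what removes the need for such an event.

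Section 2 describes the estimator and states the theorem. Section 3 gives two extensions. The theorem is proved in Section 4 and the extensions in Section 5. Since the estimator is unchanged, we refer to [10] for numerical results.

## 2. Importance sampling estimation

The matrices $X^*X$ and $XX^*$ have the same nonzero eigenvalues. As in [10], when $p>n$ we therefore exchange $n$ and $p$ before applying the construction below, which is written for $p\le n$.

By scale invariance, we may give the entries of $X$ unit variance. Our eigenvalues are then those of [10] divided by $\beta$, which does not change any likelihood ratio. Set

$$
N=\beta n,\qquad a=\beta(n-p+1)/2.
$$

The law $P$ of the ordered eigenvalues has density proportional to

$$
\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_i\lambda_i^{a-1}e^{-N\lambda_i/2}. \tag{1}
$$

Let $B_{n,p}$ be the $p\times p$ lower bidiagonal matrix with independent chi-distributed entries, with diagonal $\chi_{\beta n},\chi_{\beta(n-1)},\ldots,\chi_{\beta(n-p+1)}$ and subdiagonal $\chi_{\beta(p-1)},\ldots,\chi_\beta$. The degrees of freedom add up to $\beta np$. The eigenvalues of $B_{n,p}B_{n,p}^\top/N$ have law $P$ [7].

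For $0<\gamma\le1$, let $\mu_\gamma$ be the Marchenko–Pastur law, with density $\sqrt{(s_+-y)(y-s_-)}/(2\pi\gamma y)$ on $[s_-,s_+]$, where $s_\pm=(1\pm\sqrt\gamma)^2$. Let $\mu_0$ be the point mass at 1. For $x>(1+\sqrt\gamma)^2$, define

$$
\rho(\gamma)=\frac12-\frac{1-\gamma}{2x}-\gamma\int\frac{\mu_\gamma(dy)}{x-y}
=\frac{\sqrt{(x-1-\gamma)^2-4\gamma}}{2x}. \tag{2}
$$

The second equality is the usual formula for the Stieltjes transform of $\mu_\gamma$ [2, Chapter 3]. It shows that $\rho$ is positive and continuous.

**Algorithm 1** (He and Xu [10]). Let $p>x$ and $r=\rho(p/n)$.

- *Step 1.* Draw $B=B_{n-1,p-1}/\sqrt N$, and let $\lambda_2\ge\cdots\ge\lambda_p$ be the eigenvalues of $BB^\top$.
- *Step 2.* Draw a standard exponential variable $\xi$ independently of $B$, and set
$$
\tilde x=\frac{x\operatorname{tr}(BB^\top)}{p-x},\qquad \lambda_1=\max(\tilde x,\lambda_2)+\frac{\xi}{Nr}. \tag{3}
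$$
- *Step 3.* With $Q$ the resulting law of $(\lambda_1,\ldots,\lambda_p)$, return $L_{n,p}(x)=\mathbf 1(U_{n,p}>x)\,dP/dQ$.

We abbreviate $L=L_{n,p}(x)$ and $\alpha=\alpha_{n,p}(x)$, and also write $Q$ for the law of $(B,\xi)$.

The inequality $U_{n,p}>x$ is equivalent to $\lambda_1>\tilde x$. Thus $Q$ is carried by this event and has a positive density almost everywhere on it, so $\mathrm E_QL=\alpha$. Lowering both $n$ and $p$ by one leaves $a$ unchanged. Hence the density of $(\lambda_2,\ldots,\lambda_p)$ under $Q$ is proportional to (1) with the index 1 omitted, while the conditional density of $\lambda_1$ is $Nre^{-\xi}$. Dividing gives

$$
L=c\,\det(\lambda_1I-BB^\top)^\beta\,\lambda_1^{a-1}e^{-N\lambda_1/2+\xi}, \tag{4}
$$

where $c>0$ is deterministic and depends on $n$ and $p$. Its value will not be needed.

**Theorem 1** (He and Xu [10]). *Let $\beta\in\{1,2\}$, let $n,p\to\infty$ with $p/n\to\gamma\in[0,\infty)$, and fix $x>(1+\sqrt\gamma)^2$. Then $L$ is asymptotically efficient, that is,*

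$$
\liminf_{n\to\infty}\frac{\ln\operatorname{var}_Q(L)}{\ln(\alpha^2)}\ge1.
$$

**Remark 1.** The proof uses only $r\to\rho(\gamma)$, so the rate may be computed from $p/n$ or from its limit. It includes $\gamma=0$, whereas the argument in [10, Section 5] is written for $\gamma>0$.

**Remark 2.** Besides the formulas above that define the estimator, the proof quotes two textbook facts.

- **(F1)** For every integer $k\ge1$ and real $t$, we have $\mathrm E\,e^{t(\chi_k-\mathrm E\chi_k)}\le e^{t^2/2}$. This is Gaussian concentration for the Euclidean norm [4, Theorem 5.5]. It implies $\operatorname{var}(\chi_k)\le1$ and $\Pr(|\chi_k-\mathrm E\chi_k|>t)\le2e^{-t^2/2}$ for $t>0$.
- **(F2)** If $p/n\to\gamma\in(0,1]$, the empirical eigenvalue distribution of $X^*X/n$ converges weakly in probability to $\mu_\gamma$ [2, Chapter 3].

No rate of convergence is needed in (F2). That fact serves only to recognize the integral in (2).

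## 3. Conclusions and extensions

The estimator is efficient because the rate $r$ asymptotically cancels the slope of the log-density in $\lambda_1$. What remains of $\ln L$, to first order, is a linear form in the independent entries of $B$, with variance $O(n/p)$. Keeping track of the error in this approximation gives a sharper conclusion.

**Theorem 2.** *Under the assumptions of Theorem 1, and with $p\le n$, there are constants $C_1,C_2>0$ such that, for all large $n$,*

$$
\tfrac15\,e^{C_1n/p}\le\frac{\mathrm E_QL^2}{\alpha^2}\le e^{C_2n/p}.
$$

*In particular, $L$ has bounded relative error, meaning $\mathrm E_QL^2=O(\alpha^2)$, if and only if $\gamma>0$.*

Replacing $\tilde x$ by $x$ in Algorithm 1, and the event $\{U_{n,p}>x\}$ by $\{\lambda_1>x\}$, gives the estimator of Jiang, Leder and Xu. They proved it asymptotically efficient for $\gamma>0$ and left bounded relative error in that regime for future work [11, Remark 6 of the arXiv version]. Our argument settles this in the real and complex cases.

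**Theorem 3.** *Under the assumptions of Theorem 2, run this modified algorithm with any rate $r$ converging to a limit in $(0,2\rho(\gamma))$. The resulting estimator of $\Pr(\lambda_1>x)$ has bounded relative error.*

## 4. Proof of Theorem 1

Exchanging $n$ and $p$ whenever $p>n$ cannot increase the limiting ratio, so it preserves the assumption on $x$. We may thus assume $p\le n$ and $\gamma\in[0,1]$.

Throughout, $n$ is large. The symbols $O$ and $o$ denote deterministic quantities, and $O_Q$ and $o_Q$ are their counterparts in $Q$-probability. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

The proof has three steps.

1. The bidiagonal model stays close to its mean, and consequently $\alpha\le e^{-\kappa n}$ for some $\kappa>0$.
2. For a suitable deterministic $\ell$, continuity gives $\alpha\ge\ell e^{-o(n)}$.
3. For the same $\ell$, the tangent inequality gives $\mathrm E_QL^2\le\ell^2e^{O(n/p)}$.

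**Step 1.** Put $M=\mathrm E_QB$ and $\Delta=B-M$. The operator norm of a bidiagonal matrix is at most the largest modulus on its diagonal plus the largest modulus on its subdiagonal. There are fewer than $2p$ nonzero entries, and $\mathrm E\chi_k\le\sqrt k$. Hence (F1) and a union bound give, for every $\delta>0$,

$$
\|M\|\le1+\sqrt{p/n},\qquad Q(\|\Delta\|>\delta)\le4pe^{-N\delta^2/8},\qquad \mathrm E_Q\|\Delta\|_F^2\le2p/N. \tag{5}
$$

Moreover, $N\|B\|_F^2$ is a $\chi_d^2$ variable with $d=\beta(n-1)(p-1)$, so

$$
\|M\|_F^2=d/N-\mathrm E_Q\|\Delta\|_F^2=p+O(1). \tag{6}
$$

Since $\|\Delta\|_F\le\sqrt p\,\|\Delta\|$, the triangle inequality yields

$$
\|B\|\le1+\sqrt\gamma+\|\Delta\|+o(1),\qquad \bigl|p^{-1/2}\|B\|_F-1\bigr|\le\|\Delta\|+o(1). \tag{7}
$$

The same computations apply with $B_{n,p}/\sqrt N$ in place of $B$ and $d=\beta np$. For that matrix, $p\|B\|^2/\|B\|_F^2$ has the law of $U_{n,p}$ under $P$. Fix $\delta\in(0,1)$ with $(1+\sqrt\gamma+\delta)/(1-\delta)<\sqrt x$. By (7), the ratio can exceed $x$ only if $\|\Delta\|>\delta$. By (5), there is therefore a $\kappa>0$ such that

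$$
\alpha\le e^{-\kappa n}. \tag{8}
$$

Return now to the matrix $B$ of Algorithm 1. By (5) and (7), $\tilde x\to x$ in probability and $Q(\lambda_2<\tilde x)\to1$. Using (3) and (5), we obtain

$$
\lambda_1-x=o_Q(1),\qquad \|BB^\top-MM^\top\|=o_Q(1). \tag{9}
$$

**Step 2.** By (5), the matrix $G=(xI-MM^\top)^{-1}$ is positive definite and $\|G\|=O(1)$. Define

$$
\ell=c\,\det(xI-MM^\top)^\beta\,x^ae^{-Nx/2}.
$$

Let $h_1=\lambda_1/x-1$, and let $h_2,\ldots,h_p$ be the eigenvalues of

$$
H=G^{1/2}(\lambda_1I-BB^\top)G^{1/2}-I
=G^{1/2}\bigl\{(\lambda_1-x)I-(BB^\top-MM^\top)\bigr\}G^{1/2}.
$$

Every $h_i$ exceeds $-1$, because $\lambda_1>\lambda_2\ge0$. In this notation, (4) reads

$$
\ln\frac{\lambda_1L}{\ell}=\xi-\frac N2(\lambda_1-x)+a\ln(1+h_1)+\beta\sum_{i=2}^p\ln(1+h_i). \tag{10}
$$

By (9), $\max_i|h_i|=o_Q(1)$, and so $\ln(L/\ell)=o_Q(n)$. For each $\eta>0$, the event $\{L\ge\ell e^{-\eta n}\}$ thus eventually has probability at least $1/2$. Since $\alpha=\mathrm E_QL$,

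$$
\alpha\ge\ell e^{-o(n)}. \tag{11}
$$

**Step 3.** Replace each $\ln(1+h_i)$ in (10) by its upper bound $h_i$. As $h_2+\cdots+h_p=\operatorname{tr}H$, this gives

$$
\ln\frac{\lambda_1L}{\ell}\le T:=\xi-\theta(\lambda_1-x)-\beta\operatorname{tr}\{G(BB^\top-MM^\top)\},
\qquad \theta=\frac N2-\frac ax-\beta\operatorname{tr}G. \tag{12}
$$

We claim that $\theta/N\to\rho(\gamma)$. Since $a/N\to(1-\gamma)/2$, by (2) it suffices to show that

$$
n^{-1}\operatorname{tr}G\to\gamma\int(x-y)^{-1}\mu_\gamma(dy).
$$

If $\gamma=0$, this follows from $\operatorname{tr}G=O(p)$. If $\gamma>0$, then (F2) in dimensions $(n-1,p-1)$ shows that the empirical eigenvalue distribution of $BB^\top$ tends to $\mu_\gamma$. By (9) and Weyl's inequality, so does that of $MM^\top$. The eigenvalues of $MM^\top$ stay in a compact subinterval of $[0,x)$, and the claim follows.

Consequently $\theta>0$, and if we put

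$$
\varepsilon=1-\frac{\theta}{Nr},\qquad W=\beta G+\frac{\theta x}{p-x}\,I,
$$

then $\varepsilon\to0$, the deterministic matrix $W$ is positive definite, and $\|W\|=O(n/p)$.

By (3) and (6),

$$
\lambda_1-x=\frac{\xi}{Nr}+(\lambda_2-\tilde x)_++\frac{x}{p-x}\operatorname{tr}(BB^\top-MM^\top)+O(1/p).
$$

Substitute this into (12), and expand $BB^\top-MM^\top=M\Delta^\top+\Delta M^\top+\Delta\Delta^\top$. We find

$$
T=\varepsilon\xi+Z-\operatorname{tr}(\Delta^\top W\Delta)-\theta(\lambda_2-\tilde x)_++O(n/p),
\qquad Z=-2\sum_{i,j}(WM)_{ij}\Delta_{ij}. \tag{13}
$$

The two subtracted terms are nonnegative, and $\lambda_1\ge\tilde x$. Therefore, almost surely,

$$
L\le\ell\,\tilde x^{-1}\exp\{\varepsilon\xi+Z+O(n/p)\}. \tag{14}
$$

It remains to take moments. The entries of $\Delta$ are independent, and $\|WM\|_F^2\le\|W\|^2\|M\|_F^2=O(n^2/p)$. Hence (F1) gives

$$
\mathrm E_Qe^{4Z}\le\exp\bigl(32\|WM\|_F^2/N\bigr)=e^{O(n/p)}.
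$$

Also,

$$
\tilde x=\{x+O(1/p)\}\,\chi_d^2/d, \tag{15}
$$

and $\mathrm E(d/\chi_d^2)^4=\prod_{j=1}^4d/(d-2j)\to1$, so $\mathrm E_Q\tilde x^{-4}=O(1)$. Finally, $\xi$ is independent of $B$ and $\mathrm E_Qe^{2\varepsilon\xi}=(1-2\varepsilon)^{-1}$. Squaring (14) and applying the Cauchy–Schwarz inequality, we obtain

$$
\mathrm E_QL^2\le\frac{\ell^2e^{O(n/p)}}{1-2\varepsilon}\bigl(\mathrm E_Q\tilde x^{-4}\;\mathrm E_Qe^{4Z}\bigr)^{1/2}\le\ell^2e^{O(n/p)}. \tag{16}
$$

Since $p\to\infty$, (11) and (16) imply $\operatorname{var}_Q(L)\le\mathrm E_QL^2\le\alpha^2e^{o(n)}$. Take logarithms and divide by $\ln(\alpha^2)$, which is at most $-2\kappa n$ by (8). This gives $\ln\operatorname{var}_Q(L)/\ln(\alpha^2)\ge1-o(1)$. $\square$

## 5. Proofs of Theorems 2 and 3

*Proof of the upper bound in Theorem 2.* By (16), it suffices to improve (11) to $\alpha\ge\ell e^{-O(n/p)}$. With probability tending to one, $\lambda_2<\tilde x$ and all $h_i\ge-1/2$. Since $\ln(1+h)\ge h-h^2$ for $h\ge-1/2$, on this event (10) and (13) give

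$$
\ln\frac{\lambda_1L}{\ell}\ge\varepsilon\xi+Z-\operatorname{tr}(\Delta^\top W\Delta)-ah_1^2-\beta\|H\|_F^2+O(n/p). \tag{17}
$$

By (F1) and (5),

$$
\mathrm E_QZ^2\le4\|WM\|_F^2/N=O(n/p),\qquad
\mathrm E_Q\operatorname{tr}(\Delta^\top W\Delta)\le2p\|W\|/N=O(1).
$$

The variance of $\chi_d^2/d$ is $2/d=O(p^{-2})$, so (3) and (15) give $\lambda_1-x=O_Q(1/p)$. Hence $ah_1^2=O_Q(n/p^2)$ and

$$
\|H\|_F\le\|G\|\bigl\{\sqrt p\,|\lambda_1-x|+(\|B\|+\|M\|)\|\Delta\|_F\bigr\}=O_Q(1).
$$

As $n/p\ge1$, every term on the right of (17) is $O_Q(n/p)$, and so is $\ln\lambda_1$. For some constant $C$ and all large $n$, we thus have $Q(L\ge\ell e^{-Cn/p})\ge1/2$. It follows that $\alpha\ge\ell e^{-Cn/p}/2$. $\square$

*Proof of the lower bound in Theorem 2.* We use the classical independence of $U_{n,p}$ and the trace $S=\lambda_1+\cdots+\lambda_p$ under $P$ (see [6, 14]). It holds because they depend on the direction and on the length of the Gaussian vector $X$, respectively. Since $NS$ is a $\chi^2_{Np}$ variable, $P(S\le p)\to1/2$.

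If $U_{n,p}>x$ and $S\le p$, then the event $A=\{\lambda_2+\cdots+\lambda_p\le p-x\}$ occurs. By the Cauchy–Schwarz inequality, for large $n$,

$$
\alpha^2/5\le P(U_{n,p}>x,\ S\le p)^2\le\{\mathrm E_Q(L\mathbf 1_A)\}^2\le Q(A)\,\mathrm E_QL^2.
$$

Now $Q(A)=\Pr\{\chi_d^2\le N(p-x)\}$, where $d\le Np$ and $d-N(p-x)\ge N(x-1-p/n)>0$. The bound $\Pr(\chi_d^2\le d-t)\le e^{-t^2/(4d)}$, valid for $t>0$ [12, Lemma 1], yields

$$
Q(A)\le\exp\{-\beta(x-1-p/n)^2\,n/(4p)\}.
$$

Since $x>1+\gamma$, the lower bound follows. $\square$

*Proof of Theorem 3.* With $\tilde x=x$, formulas (4), (9), (10) and (12) are unchanged, and

$$
\lambda_1-x=\xi/(Nr)+(\lambda_2-x)_+=O_Q(1/n).
$$

Thus (13), (14) and (17) hold with $W=\beta G$ and without the term $O(n/p)$. The assumption on $r$ makes $\varepsilon$ converge to a finite limit smaller than $1/2$.

Now $\|WM\|_F^2/N=O(1)$, so (14) and (F1) give $\mathrm E_QL^2=O(\ell^2)$. Furthermore, $\mathrm E_QZ^2=O(1)$ and $ah_1^2=O_Q(1/n)$, and the other terms on the right of (17) are $O_Q(1)$ as before. Hence $\ell=O(\mathrm E_QL)$. Combining the two bounds gives $\mathrm E_QL^2=O\{\Pr(\lambda_1>x)^2\}$. $\square$
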